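\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\I}{\mathcal{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Greedy}{\textnormal{\textsc{Greedy}}\xspace}
\newcommand{\Simulate}{\textnormal{\textsc{Simulate}}\xspace}
\newcommand{\RandGreeDI}{\textnormal{\textsc{RandGreeDi}}\xspace}
\newcommand{\NMRandGreeDI}{\textnormal{\textsc{NMRandGreeDi}}\xspace}
\newcommand{\Alg}{\textnormal{\textsc{Alg}}\xspace}
\newcommand{\etal}{\emph{et al.}\xspace}

\title{The Power of Deferred Decisions\\
A Short Analysis of Distributed Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

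\begin{document}
\maketitle

\begin{abstract}
A submodular function can be approximately maximized in two rounds: split the
data at random among $m$ machines, run the greedy algorithm on each, and solve
the problem again on the union of their solutions. Barbosa, Ene, Nguyen, and
Ward proved that this gives an $\alpha\beta/(\alpha+\beta)$-approximation for
monotone functions under any hereditary constraint, where $\alpha$ and $\beta$
are the ratios of the algorithms used in the two rounds. We give a simpler
proof, which follows a single greedy run on the whole dataset. It also yields
the slightly better ratio $\alpha\beta/((1-1/m)\alpha+\beta)$.
\end{abstract}

\section{Introduction}

Let $V$ be a finite set and let $f:2^V\to\mathbb{R}_{\ge0}$ be
\emph{submodular}, meaning that $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all
$X,Y\subseteq V$. Many clustering, summarization, and sensing tasks ask for
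\[
  \max\{f(X) : X\in\I\},
\]
where $\I$ is a family of feasible sets. When $V$ does not fit on one machine,
a standard method is the \RandGreeDI algorithm of Barbosa \etal~\cite{BENW15},
in which each machine runs the greedy algorithm on a random share of the data
and a second round combines the results.

Why does this work, given that each machine sees so little of the data? We
give a short answer. One machine's solution is the greedy solution of the
\emph{entire} dataset after a few elements have been discarded. Moreover, each
element is exactly as likely to be discarded as it is to be selected by one of
the other machines. So what one machine loses is, on average, available in the
second round.

\subsection{Background and Related Work}

The two-round scheme is due to Mirzasoleiman \etal~\cite{MKSK13}. Constant
factor guarantees for a random partition were obtained by Barbosa
\etal~\cite{BENW15} and, for a cardinality constraint, by Mirrokni and
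Zadimoghaddam~\cite{MZ15}.

The simplest earlier proof of the general guarantee that we know is the
original one \cite[Theorem~5]{BENW15}, which incorporates a suggestion of
Feldman. For each optimal element, it asks whether the greedy algorithm would
select that element if it were added to a machine's input. A consistency lemma
shows that elements rejected in these separate experiments are still rejected
when added together. The selection probabilities form a fractional point, and
the two rounds are compared through the convexity and scaling properties of the
Lov\'asz extension. Later generalizations build on this argument
\cite{BENW16,LBZK16,KMFK20,CDK22,GFMP24}.

Both of our tools are known. The first is to postpone the decision whether an
element belongs to a sample until a greedy algorithm wants to select it. Karger,
Klein, and Tarjan~\cite{KKT95} used this for spanning forests; see also the
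related sampling identity of G\"artner and Welzl~\cite{GW01}. The device appears
in work on secretary problems \cite{KP09,MTW13}, and our
Algorithm~\ref{alg:sim} is essentially the process with which Feldman, Harshaw,
and Karbasi~\cite{FHK17} analyze the greedy algorithm on one sample under a
$k$-extendible constraint. The second tool is to weight the optimal elements by
their marginal values in a fixed order. This goes back to
Edmonds~\cite{Edmonds70}, and it is used in the distributed setting in
\cite[Lemma~2.2]{MZ15}.

\subsection{Our Contribution}

We prove the main theorem of \cite{BENW15} from first principles, for all
hereditary constraints and all second-round algorithms. The step that we
believe is new is to pay for the elements discarded by the deferred process with
the solutions of the \emph{other machines} (Lemma~\ref{lem:discard}). This needs
no exchange property of the constraint.

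Following one run removes the separate experiments for the optimal elements,
and with them the consistency lemma that merges their outcomes. Its place is
taken by the observation that a best element of a set is also best in any subset
containing it. We use no continuous extension and no convexity: two inequalities
that hold for every partition are joined by linearity of expectation. The
resulting ratio is somewhat better for every $m$ (Table~\ref{tab:ratios}), and
for $m=1$ it equals that of the centralized greedy algorithm.

The proof consists of Lemmas~\ref{lem:weights}--\ref{lem:discard} and the
calculation in Theorem~\ref{thm:main}. Section~\ref{sec:nonmonotone} shows that
the method also recovers the non-monotone theorem of \cite{BENW15}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Constraint & $\alpha$ \cite{NWF78,FNW78} & Ratio in \cite{BENW15} &
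Corollary~\ref{cor:greedy}\\ \hline
cardinality & $1-\frac1e$ & $\frac{1-1/e}{2}$ & $\frac{1-1/e}{2-1/m}$\\ \hline
matroid & $\frac12$ & $\frac14$ & $\frac{1}{4-2/m}$\\ \hline
$p$-system & $\frac1{p+1}$ & $\frac1{2(p+1)}$ & $\frac1{(2-1/m)(p+1)}$\\ \hline
\end{tabular}
\caption{Guarantees for monotone functions on $m$ machines, with the greedy
algorithm in both rounds.}
\label{tab:ratios}
\end{table}

\subsection{Preliminaries}

\textbf{Hereditary Constraints.}
The family $\I\subseteq2^V$ is nonempty and \emph{hereditary}, that is, closed
under taking subsets. For $\alpha>0$, an algorithm is an
\emph{$\alpha$-approximation} if on every input $X\subseteq V$ it returns a
feasible subset of $X$ whose value is at least $\alpha f(C)$ for all feasible
$C\subseteq X$. This is the notion used in \cite{BENW15}. We fix an optimal
solution $\opt=\{o_1,\dots,o_k\}$. All of its subsets are feasible.

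\medskip\noindent
\textbf{Submodularity.}
Submodularity implies that the \emph{gain} $f(X\cup\{e\})-f(X)$ of an element
$e\notin X$ does not decrease when $X$ is replaced by a subset. Define weights
\[
  w(o_j)=f(\{o_1,\dots,o_j\})-f(\{o_1,\dots,o_{j-1}\}),
  \qquad w(e)=0 \ \text{ for } e\notin\opt,
\]
and write $w(X)=\sum_{e\in X}w(e)$.

\begin{lemma}\label{lem:weights}
For every $X\subseteq V$, we have $f(\opt\cap X)\ge w(X)$ and
$f(\opt\setminus X)\ge f(\opt)-w(X)$.
\end{lemma}
\begin{proof}
Build a set $Y\subseteq\opt$ by inserting its elements in order of index. Each
$o_j\in Y$ joins a subset of $\{o_1,\dots,o_{j-1}\}$, so it gains at least
$w(o_j)$. Hence $f(Y)\ge f(\emptyset)+w(Y)$. Apply this to $\opt\cap X$ and to
$\opt\setminus X$, using $f(\emptyset)\ge0$ and $f(\emptyset)+w(\opt)=f(\opt)$.
\end{proof}

\section{The Standard Greedy Algorithm}

Call an element $e\notin A$ a \emph{candidate} for $A$ if $A\cup\{e\}\in\I$ and
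$f(A\cup\{e\})\ge f(A)$. Candidates are ranked by gain, with ties broken by a
fixed order on $V$.\footnote{Consistent tie-breaking is implicit in
\cite[Lemma~2]{BENW15}. It cannot be dropped; see \cite[Section~1.4]{MZ15}.}
On input $X\subseteq V$, the greedy algorithm starts from the empty set and
repeatedly adds the best candidate in $X$ for its current solution, until $X$
contains none. We denote the result by $\Greedy(X)$.

Algorithm~\ref{alg:sim}, which is used only in the analysis, computes
$\Greedy(B)$ while working on a larger set $U$. It checks whether an element
belongs to $B$ only when it is about to select that element, and it discards the
element if the answer is no. No element is inspected twice.

\begin{algorithm}[ht]
\caption{$\Simulate(U,B)$, for $B\subseteq U\subseteq V$}
\label{alg:sim}
\begin{algorithmic}
\STATE $A\gets\emptyset$, $D\gets\emptyset$
\WHILE{$U\setminus D$ contains a candidate for $A$}
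  \STATE Let $e$ be the best such candidate
  \STATE \emph{Inspect} $e$: if $e\in B$, add $e$ to $A$; otherwise add $e$ to $D$
\ENDWHILE
\STATE \textbf{return} $(A,D)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sim}
Let $(A,D)=\Simulate(U,B)$. Then $\Greedy(X)=A$ whenever
$A\subseteq X\subseteq U\setminus D$. In particular, this holds for $X=B$ and
for $X=U\setminus D$.
\end{lemma}
\begin{proof}
Each element of $A$ lies in $X$, and when it was added it was the best candidate
in a superset of $X$. By induction, $\Greedy(X)$ selects the elements of $A$ in
the same order. It then stops, since $U\setminus D$ contains no candidate
for $A$.
\end{proof}

\section{The Distributed Greedy Algorithm for Monotone Submodular Maximization}

\textbf{Algorithm.}
\RandGreeDI sends each element of $V$ to one of $m$ machines, independently and
uniformly at random. Machine $i$ receives a set $V_i$ and computes
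$S_i=\Greedy(V_i)$. In the second round, an algorithm \Alg is run on
$S=S_1\cup\dots\cup S_m$ and produces $T$. The output is the best of
$S_1,\dots,S_m,T$.

\medskip\noindent
\textbf{Analysis.}
Let $(A,D)=\Simulate(V,V_1)$. By Lemma~\ref{lem:sim},
\begin{equation}\label{eq:whole}
  S_1=A=\Greedy(V\setminus D).
\end{equation}
Thus machine~1 has in effect seen everything except $D$. We now compare $D$
with the set $S$ that reaches the second round.

\begin{lemma}\label{lem:discard}
For every $e\in V$, we have $\Pr[e\in D]=(1-\frac1m)\Pr[e\in S]$.
\end{lemma}
\begin{proof}
The simulation makes no use of the location of $e$ before it inspects $e$. So
whether $e$ is inspected is determined by the locations of the other elements,
and is independent of whether $e\in V_1$. If $q$ is the probability that $e$ is
inspected, then
\[
  \Pr[e\in S_1]=\tfrac1m\,q
  \qquad\text{and}\qquad
  \Pr[e\in D]=\bigl(1-\tfrac1m\bigr)q .
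\]
The sets $S_1,\dots,S_m$ are disjoint and identically distributed, so
$\Pr[e\in S]=m\Pr[e\in S_1]=q$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ be a non-negative monotone submodular function and let $\I$ be
hereditary. If \Greedy is an $\alpha$-approximation and \Alg is a
$\beta$-approximation, then the expected value of the output of \RandGreeDI is
at least
\[
  \frac{\alpha\beta}{(1-\frac1m)\alpha+\beta}\,f(\opt)
  \;\ge\;\frac{\alpha\beta}{\alpha+\beta}\,f(\opt).
\]
\end{theorem}
\begin{proof}
The feasible sets $\opt\setminus D$ and $\opt\cap S$ lie in $V\setminus D$ and
in $S$, respectively. By \eqref{eq:whole} and Lemma~\ref{lem:weights},
\[
  \frac{f(S_1)}{\alpha}\ge f(\opt\setminus D)\ge f(\opt)-w(D),
  \qquad
  \frac{f(T)}{\beta}\ge f(\opt\cap S)\ge w(S).
\]
The weights are fixed, so Lemma~\ref{lem:discard} gives
$\Ex[w(D)]=(1-\frac1m)\Ex[w(S)]$. Therefore
\[
  \frac{\Ex[f(S_1)]}{\alpha}+\Bigl(1-\frac1m\Bigr)\frac{\Ex[f(T)]}{\beta}
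  \;\ge\; f(\opt).
\]
The output is at least as good as both $S_1$ and $T$, and the theorem follows.
\end{proof}

Setting $\beta=\alpha$ gives the last column of Table~\ref{tab:ratios}.

\begin{corollary}\label{cor:greedy}
If \Greedy is an $\alpha$-approximation and is used in both rounds, then
\RandGreeDI is an $\frac{\alpha}{2-1/m}$-approximation in expectation.
\end{corollary}

We close this section with three remarks, none of which is needed above. First,
\Alg may be randomized, since the bound on $f(T)$ is needed only in expectation
given the partition.

Second, the proof applies to any greedy rule in which the current solution
determines the candidates and their ranking, such as ranking by gain per unit
cost. The rule may also overshoot the constraint and then report a feasible part
of what it selected, as is common for a knapsack constraint, provided that all
selected elements are sent to the second round.

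Third, one can see where the improvement comes from. An element $e$ is inspected
exactly when $e\in\Greedy(V_1\cup\{e\})$. So the set with which \cite{BENW15}
compares $S_1$ consists of the optimal elements that are never inspected. Our set
$\opt\setminus D$ also contains the optimal elements that machine~1 selects.

\section{Non-Monotone Submodular Functions}\label{sec:nonmonotone}

\textbf{Algorithm.}
In the variant \NMRandGreeDI of \cite{BENW15}, machine $i$ computes both
$S_i^1=\Greedy(V_i)$ and $S_i^2=\Greedy(V_i\setminus S_i^1)$. Now $S$ is the
union of these $2m$ sets and $T=\Alg(S)$. The output is the best of the $2m+1$
solutions.

\medskip\noindent
\textbf{Analysis.}
As in \cite{BENW15}, the hypothesis on \Greedy becomes
\begin{equation}\label{eq:gp}
  f(\Greedy(X))\ge\alpha\, f(\Greedy(X)\cup C)
  \quad\text{for all $X\subseteq V$ and all feasible $C\subseteq X$.}
  \tag{GP}
\end{equation}
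Running the simulation twice gives \cite[Theorem~9]{BENW15}.

\begin{theorem}
Let $f$ be a non-negative submodular function and let $\I$ be hereditary. If
\Greedy satisfies \eqref{eq:gp} and \Alg is a $\beta$-approximation, then the
expected value of the output of \NMRandGreeDI is at least
$\frac{\alpha\beta}{\alpha+2\beta}f(\opt)$.
\end{theorem}
\begin{proof}
Let $(A^1,D^1)=\Simulate(V,V_1)$, let $U=V\setminus(A^1\cup D^1)$, and let
$(A^2,D^2)=\Simulate(U,V_1\cap U)$. Since $V_1\cap U=V_1\setminus A^1$,
Lemma~\ref{lem:sim} gives $A^1=S_1^1$ and $A^2=S_1^2$.

Let $Q$ be the set of elements inspected in either run. The location of an
element $e$ is not used before $e$ is inspected, so the events $e\in Q$ and
$e\in V_1$ are independent. Also $Q\cap V_1=S_1^1\cup S_1^2$. By the symmetry
of the machines,
\[
  \Pr[e\in Q]=m\Pr[e\in S_1^1\cup S_1^2]=\Pr[e\in S].
\]

Let $R=\opt\setminus Q$. Lemma~\ref{lem:sim} gives $\Greedy(A^j\cup R)=A^j$ for
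$j=1,2$. Hence
\[
  \frac{f(A^1)+f(A^2)}{\alpha}\ge f(A^1\cup R)+f(A^2\cup R)
  \ge f(R)\ge f(\opt)-w(Q).
\]
The first step is \eqref{eq:gp}. The second uses submodularity,
$A^1\cap A^2=\emptyset$, and $f\ge0$. The third is Lemma~\ref{lem:weights}.
As before, $f(T)/\beta\ge f(\opt\cap S)\ge w(S)$. Add the two bounds and take
expectations. The weights cancel, so $\frac2\alpha+\frac1\beta$ times the
expected value of the output is at least $f(\opt)$.
\end{proof}

\end{document}
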